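# A short proof of the Gibbs-type Indian buffet representation, with a corrected sampling rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Heaukulani and Roy (2020) describes the Bernoulli processes directed by a Gibbs-type beta process through an explicit Indian buffet. We show that the result is false as printed: the probability assigned to an old dish is incorrect, and the printed buffet need not be exchangeable. We replace that probability by a ratio of the same primitives and prove the representation for every discount parameter and every array of Gibbs weights. The proof uses one identity for the blocks of a partition and the coloring theorem for Poisson processes. It computes no posterior distribution. We also show that the printed rule is correct exactly for the Pitman–Yor family and its degenerate endpoints. The likelihood and the growth laws for the number of features follow from the same argument.

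## 1. Introduction

The Indian buffet process (IBP) of Griffiths and Ghahramani (2006) generates a random family of overlapping sets, one data point at a time. Thibaux and Jordan (2007) identified it with repeated Bernoulli sampling from a beta process, and Teh and Görür (2009) added a discount parameter. Roy (2014) attached a generalized beta process to every exchangeable partition. Heaukulani and Roy (2020), cited below as HR, specialized this construction to the Gibbs-type partitions of Gnedin and Pitman (2006) and stated an explicit buffet for it. That statement, in Section 3.2 of HR, is our subject. We refer throughout to the 2019 arXiv version of HR.

### 1.1 Feature allocations and buffets

Write $[n]=\{1,\dots,n\}$. In a buffet, customers $1,2,\dots$ each take finitely many dishes. The *pattern* of a dish at time $n$ is the set of customers in $[n]$ who took it. The multiset of nonempty patterns is the *feature allocation* of $[n]$. The allocation is *exchangeable* if, for each $n$, permuting $[n]$ leaves its law unchanged.

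Dishes carry labels in a complete separable metric space $\Omega$. We fix a non-atomic measure $B_0$ on $\Omega$ with total mass $\gamma\in(0,\infty)$, and new dishes receive independent labels with law $B_0/\gamma$. Each customer is recorded as the point process of the labels of the dishes that customer takes.

### 1.2 The Gibbs-type IBP

Fix $\alpha<1$ and non-negative weights $(V_{n,k})_{n\ge k\ge1}$ with

$$
V_{1,1}=1,\qquad V_{n,k}=(n-\alpha k)V_{n+1,k}+V_{n+1,k+1}. \tag{1.1}
$$

Let $(a)_m=a(a+1)\cdots(a+m-1)$, and put

$$
d(m,k)=\frac{1}{\alpha^k\,k!}\sum_{i=0}^k(-1)^i\binom ki(-i\alpha)_m , \tag{1.2}
$$

extended to $\alpha=0$ by continuity. The primitives of HR are

$$
Q^m(a,b)=\sum_{k=1}^m d(m,k)\,V_{m+a,\,k+b},\qquad m,a\ge1,\quad b\in\{0,1\}. \tag{1.3}
$$

We complete the definition with $Q^0(a,1)=V_{a,1}$.

The *corrected buffet* runs as follows. For each $n\ge0$, making all choices independently, customer $n+1$

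- takes each dish already taken by exactly $s\ge 1$ customers with probability
$$
r(n,s)=(s-\alpha)\,\frac{Q^{n-s}(s+1,1)}{Q^{n-s}(s,1)}; \tag{1.4}
$$
- takes a Poisson number of new dishes, with mean $\gamma Q^n(1,1)$.

We set $r(n,s)=0$ if the denominator vanishes. Almost surely, no dish reaches such a state.

The *printed buffet* of HR is the same, except that (1.4) is replaced by

$$
(s-\alpha)\,Q^n(1,0). \tag{1.5}
$$

### 1.3 Outline and summary of results

Section 2 computes the probability that a given set is a block of a Gibbs-type partition. Section 3.2 uses this to prove that the corrected buffet has the law of the Bernoulli processes (Theorem 2). These two steps are the entire proof.

The printed statement cannot be proved in general. Section 3.3 gives a counterexample with three customers, and then proves the printed statement in exactly the cases where it is true (Proposition 3). Sections 4 and 5 treat the growth laws and posterior inference.

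HR take the predictive law of the Bernoulli processes from Roy (2014) and James (2017), and evaluate it through an urn scheme and the law of the number of blocks. Roy's derivation goes through his continuum-of-urns construction. James obtains the posterior of the random measure by a change of measure and a Palm disintegration. The most elementary earlier derivation we know is that of Broderick, Wilson and Jordan (2018, Theorems 3.1 and 6.1). They find the posterior after one observation by thinning, iterate it, and then integrate out the atom weights.

The proof below has no posterior step. It checks that the two constructions produce the same independent Poisson processes, which comes down to the identity $p+(1-p)=1$. It also dispenses with the urn scheme and the classification of Gibbs-type partitions, and it treats all $\alpha<1$ together.

The ingredients have precedents. Roy (2014, Theorem 1.6 and Remark 1.7) showed that the pattern counts are independent Poisson variables whose means are proportional to block probabilities; see also Broderick, Pitman and Jordan (2013). Paisley and Jordan (2016) mark atoms by their binary patterns to bound a truncation error. The second equality in Lemma 1 is equivalent to the known formula for the mean number of blocks of a given size (Favaro, Lijoi and Prünster, 2013). Proposition 3 is a close relative of the characterization of product-form feature allocations by Battiston, Favaro, Roy and Teh (2018). Our contribution is the short route through these ideas, the correction, and the exact range of the printed rule. We know of no earlier correction.

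## 2. Blocks of Gibbs-type partitions

The Gibbs-type partition $\Pi$ of $\mathbb N$ is specified by its restrictions $\Pi_n$ to $[n]$:

$$
\mathbb P\bigl(\Pi_n=\{C_1,\dots,C_k\}\bigr)=V_{n,k}\prod_{j=1}^k(1-\alpha)_{|C_j|-1}. \tag{2.1}
$$

Recursion (1.1) makes these laws consistent, and they are visibly exchangeable.

For $j\ge2$, let $I_j$ indicate that $j$ lies in the block containing $1$. De Finetti's theorem says that an infinite exchangeable binary sequence has a limiting frequency $P$ and is i.i.d. Bernoulli$(P)$ given $P$. For the sequence $(I_j)$, the law $\mu$ of $P$ is called the *structural distribution*. Define

$$
g(n,s)=\int_{[0,1]}p^{s-1}(1-p)^{n-s}\,\mu(dp),\qquad n\ge s\ge1,
$$

with $0^0=1$. Multiplying the integrand by $p+(1-p)$ gives

$$
g(n,s)=g(n+1,s+1)+g(n+1,s). \tag{2.2}
$$

**Lemma 1.** *If $A\subseteq[n]$ has $s\ge1$ elements, then*

$$
g(n,s)=\mathbb P(A\text{ is a block of }\Pi_n)=(1-\alpha)_{s-1}\,Q^{n-s}(s,1). \tag{2.3}
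$$

*Proof.* By exchangeability we may take $A=[s]$. The event then says that $I_2,\dots,I_s$ equal $1$ and $I_{s+1},\dots,I_n$ equal $0$. Conditioning on $P$ gives the first equality.

For the second, the case $s=n$ is (2.1) with $k=1$. If $m=n-s\ge1$, summing (2.1) over the partitions of $[n]\setminus A$ gives

$$
(1-\alpha)_{s-1}\sum_{k=1}^{m}w(m,k)\,V_{n,k+1},
$$

where $w(m,k)$ is the sum of $\prod_j(1-\alpha)_{|C_j|-1}$ over partitions of an $m$-set into $k$ blocks. For $\alpha\ne0$,

$$
\sum_{m}w(m,k)\frac{x^m}{m!}
=\frac1{k!}\Bigl(\sum_{j\ge1}(1-\alpha)_{j-1}\frac{x^j}{j!}\Bigr)^k
=\frac{\bigl(1-(1-x)^\alpha\bigr)^k}{\alpha^k\,k!}.
$$

The coefficient of $x^m/m!$ in $(1-x)^{i\alpha}$ is $(-i\alpha)_m$, so the binomial theorem gives $w(m,k)=d(m,k)$. Since $w(m,k)$ is a polynomial in $\alpha$, this also holds at $\alpha=0$. ∎

By the lemma, the parameters of the corrected buffet satisfy

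$$
r(n,s)\,g(n,s)=g(n+1,s+1),\qquad Q^n(1,1)=g(n+1,1). \tag{2.4}
$$

If $g(n,s)=0$, both sides of the first identity vanish, by (2.2). Equation (2.2) also shows that $0\le r(n,s)\le1$.

## 3. Constructions from random measures

We use the following standard facts (Last and Penrose, 2017, Chapters 3 and 5).

*Coloring.* Take a Poisson process with $\sigma$-finite intensity $\nu$. Give each point $x$, independently, a color $c$ from a finite set with probability $\kappa_c(x)$. Then the points of the different colors form independent Poisson processes with intensities $\kappa_c(x)\,\nu(dx)$.

*Projection and superposition.* Projecting a Poisson process, or adding independent ones, gives a Poisson process with the projected or summed intensity.

### 3.1 The beta and Bernoulli processes

Let $(\omega_k,b_k)_k$ be the points of a Poisson process on $\Omega\times(0,1]$ with intensity $B_0(d\omega)\,p^{-1}\mu(dp)$. The Gibbs-type beta process is $B=\sum_k b_k\delta_{\omega_k}$. With independent uniform variables $U_{i,k}$ on $(0,1)$, the Bernoulli processes it directs are

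$$
Z_i=\sum_k \mathbf 1\{U_{i,k}<b_k\}\,\delta_{\omega_k},\qquad i\ge1. \tag{3.1}
$$

HR assume implicitly that $\mu\{0\}=0$, although (1.1) allows $\mu\{0\}>0$. To cover all weights, we follow Roy (2014) and add $\mu\{0\}B_0$ to $B$. Correspondingly, we add to each $Z_i$ its own independent Poisson process $D_i$ with intensity $\mu\{0\}B_0$. Nothing changes when $\mu\{0\}=0$.

Since $B_0$ is non-atomic, all the locations involved are almost surely distinct.

### 3.2 The buffet representation

**Theorem 2.** *For every $\alpha<1$ and all non-negative weights satisfying (1.1), the sequence $(Z_i)_{i\ge1}$ has the same law as the sequence of customers in the corrected buffet. In particular, that buffet gives the conditional law of $Z_{n+1}$ given $Z_1,\dots,Z_n$, and its feature allocation is exchangeable.*

*Proof.* In either construction, let $X_{n,A}$ be the point process of labels whose pattern at time $n$ is $A$. Customer $i\le n$ is the sum of the $X_{n,A}$ over $A\ni i$. It therefore suffices to show that both constructions have the following property for every $n$:

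$$
\text{the }X_{n,A},\ \ \emptyset\ne A\subseteq[n],\ \text{ are independent Poisson processes with intensities } g(n,|A|)\,B_0. \tag{$*$}
$$

*The Bernoulli processes.* Color each point $(\omega_k,b_k)$ by the set $\{i\le n:U_{i,k}<b_k\}$. A point $(\omega,p)$ receives a given color $A$ of size $s\ge1$ with probability $p^s(1-p)^{n-s}$. After projection to $\Omega$, the nonempty colors give independent Poisson processes with intensities

$$
B_0\int_{(0,1]}p^{s-1}(1-p)^{n-s}\,\mu(dp).
$$

Adding $D_i$ to the process of color $\{i\}$ supplies the term $p=0$, which is present only when $s=1$. This proves $(*)$.

*The buffet.* Property $(*)$ is vacuous for $n=0$. Assume it for $n$, and let $A\subseteq[n]$ have size $s\ge1$. Customer $n+1$ colors each point of $X_{n,A}$ as taken or declined. This splits $X_{n,A}$ into $X_{n+1,A\cup\{n+1\}}$ and $X_{n+1,A}$. By (2.4) and (2.2), their intensities are

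$$
g(n+1,s+1)\,B_0\qquad\text{and}\qquad \bigl(g(n,s)-g(n+1,s+1)\bigr)B_0=g(n+1,s)\,B_0 .
$$

All these processes are Poisson and mutually independent, by coloring. The one remaining pattern is $\{n+1\}$. It belongs to the new dishes, which form an independent Poisson process with intensity $g(n+1,1)B_0$, by (2.4). This proves $(*)$ for $n+1$.

Exchangeability follows because the intensities in $(*)$ depend on $A$ only through $|A|$. ∎

Property $(*)$ also gives the likelihood. Let $B_0/\gamma$ have density $b_0$ with respect to a measure $\lambda$. The pairs (label, pattern) at time $n$ form a finite Poisson process. Its total intensity is the mean number of dishes, $\gamma\sum_{j\le n}Q^{j-1}(1,1)$. A configuration of $K$ dishes, with labels $\omega_k$ and pattern sizes $S_k$, therefore has density

$$
\gamma^{K}\exp\Bigl(-\gamma\sum_{j=1}^nQ^{j-1}(1,1)\Bigr)\prod_{k=1}^K(1-\alpha)_{S_k-1}\,Q^{n-S_k}(S_k,1)\,b_0(\omega_k) \tag{3.2}
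$$

with respect to $\sum_K(\lambda\otimes\text{counting})^{\otimes K}/K!$. This is the formula of HR, up to one boundary convention. They put $Q^0(n,1)=(1-\alpha)_{n-1}V_{n,1}$, which would count the rising factorial twice.

### 3.3 Special cases and the printed rule

The Pitman–Yor weights are

$$
V_{n,k}=\frac{\prod_{\ell=1}^{k-1}(\theta+\ell\alpha)}{(\theta+1)_{n-1}},\qquad \theta\ge-\alpha. \tag{3.3}
$$

They solve (1.1) because $(n-\alpha k)+(\theta+\alpha k)=n+\theta$. When $\alpha<0$, they are non-negative only if $\theta$ is a positive integer multiple of $|\alpha|$. The value $\theta=-\alpha$ gives the partition with one block. We also allow $\theta=\infty$, meaning $V_{n,k}=\mathbf 1\{k=n\}$, which gives the partition into singletons.

**A counterexample.** Take $\alpha=1/2$ and average the arrays (3.3) for $\theta=0$ and $\theta=1$. The average satisfies (1.1), has $\mu\{0\}=0$, and begins

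$$
V_{2,1}=\tfrac34,\quad V_{2,2}=\tfrac58,\quad V_{3,1}=\tfrac13,\quad V_{3,2}=\tfrac14,\quad V_{3,3}=\tfrac38 .
$$

Hence $Q^1(1,0)=\frac34$, $Q^1(1,1)=\frac58$ and $Q^2(1,0)=\frac12\cdot\frac13+\frac14=\frac5{12}$. After three customers of the printed buffet, the mean numbers of dishes with patterns $\{1,2\}$ and $\{2,3\}$ are, respectively,

$$
\gamma\cdot\Bigl(\tfrac12\cdot\tfrac34\Bigr)\Bigl(1-\tfrac32\cdot\tfrac5{12}\Bigr)=\tfrac{27}{192}\,\gamma
\qquad\text{and}\qquad
\tfrac58\,\gamma\cdot\Bigl(\tfrac12\cdot\tfrac5{12}\Bigr)=\tfrac{25}{192}\,\gamma .
$$

So the printed buffet is not exchangeable. For the Bernoulli processes, both means equal $\gamma g(3,2)=\frac{24}{192}\gamma$.

The error in HR arises where a ratio of expectations is replaced by the expectation of a ratio. Writing $|\Pi_n|$ for the number of blocks, (2.1) and (2.3) give

$$
r(n,s)=(s-\alpha)\,\mathbb E\Bigl[\frac{V_{n+1,|\Pi_n|}}{V_{n,|\Pi_n|}}\Bigm|[s]\text{ is a block of }\Pi_n\Bigr].
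$$

The printed probability (1.5) is the same expression with the conditioning removed.

**Proposition 3.** *The following are equivalent.*

*(a) The printed buffet is a valid sampling scheme and its feature allocation is exchangeable.*

*(b) The printed buffet generates the law of $(Z_i)_{i\ge1}$.*

*(c) The weights are given by (3.3) for some $\theta\in[-\alpha,\infty]$.*

*Proof.* Write $q_n=Q^n(1,0)$.

(c) ⇒ (b). Here $V_{n+1,k}=V_{n,k}/(n+\theta)$ for $k\le n$. Thus $r(n,s)=(s-\alpha)/(n+\theta)$ whenever $g(n,s)>0$. Since $\sum_kd(n,k)V_{n,k}$ is the total mass of (2.1), we also have $q_n=1/(n+\theta)$. The two buffets coincide, and Theorem 2 applies.

(b) ⇒ (a). This follows from Theorem 2.

(a) ⇒ (c). In the printed buffet, let $\gamma h(n,s)$ be the mean number of dishes with a given pattern of size $s$ at time $n$. Exchangeability makes this well defined. The next customer either takes or declines each dish, so $h$ satisfies (2.2). The pattern $\{n\}$ shows that $h(n,1)=Q^{n-1}(1,1)=g(n,1)$. Induction on $s$ in (2.2) gives $h=g$. The printed rule therefore implies

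$$
g(n+1,s+1)=(s-\alpha)q_n\,g(n,s),\qquad g(n+1,s)=\bigl(1-(s-\alpha)q_n\bigr)\,g(n,s). \tag{3.4}
$$

Given $n$, choose $s$ with $g(n,s)>0$, which is possible by Lemma 1. Compute $g(n+2,s+1)$ by applying the two steps in (3.4) in either order. After cancelling $(s-\alpha)g(n,s)$, we obtain

$$
q_n\bigl(1-(s+1-\alpha)q_{n+1}\bigr)=\bigl(1-(s-\alpha)q_n\bigr)q_{n+1},
$$

that is, $q_{n+1}=q_n/(1+q_n)$. Hence $q_n=1/(n+\theta)$ with $\theta=1/q_1-1$. Moreover $\theta\in[-\alpha,\infty]$, because $q_1=V_{2,1}\le 1/(1-\alpha)$.

Now take $s=n$ in (3.4). By (2.3), $V_{n+1,1}=V_{n,1}/(n+\theta)$, so the first column of the weights agrees with (3.3). The first column determines any solution of (1.1), through $V_{n+1,k+1}=V_{n,k}-(n-\alpha k)V_{n+1,k}$. Thus (c) holds. ∎

In particular, the printed rule fails for the normalized generalized gamma weights with a positive tilting parameter, including the normalized inverse Gaussian weights. These differ from (3.3), since their mixing laws over the extreme Gibbs-type partitions differ and that mixing law is unique (Gnedin and Pitman, 2006, Theorem 12).

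## 4. Growth of the number of features

The growth laws in Section 5 of HR remain valid for the corrected buffet. Let $K_n$ be the number of dishes at time $n$, and $K_{n,j}$ the number with pattern size $j$. By $(*)$ and Lemma 1, both are Poisson variables, with

$$
\mathbb EK_n=\gamma\,\mathbb E|\Pi_n|=\gamma\sum_{i=1}^ng(i,1),\qquad \mathbb EK_{n,j}=\gamma\binom nj g(n,j). \tag{4.1}
$$

### 4.1 Finite and logarithmic growth

The increments of $K_n$ are independent Poisson variables. So $(K_n)$ has the law of a unit-rate Poisson process observed at the times $\gamma\,\mathbb E|\Pi_n|$.

If $\mathbb E|\Pi|<\infty$, the total number of dishes is therefore almost surely finite. Otherwise the strong law gives $K_n\sim\gamma\,\mathbb E|\Pi_n|\to\infty$ almost surely. For $\alpha<0$, this is HR's criterion for a finite model. For (3.3) with $\alpha=0$ and $0<\theta<\infty$, we have $g(n,1)=\theta/(\theta+n-1)$, and hence $K_n\sim\gamma\theta\log n$.

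### 4.2 Power laws

Let $0<\alpha<1$. Suppose $\mu$ has a density asymptotic to $\alpha Cp^{-\alpha}/\Gamma(1-\alpha)$ as $p\downarrow0$, with $0<C<\infty$. For fixed $j$, values of $p$ bounded away from $0$ contribute an exponentially small amount to $g(n,j)$. Comparison with a beta integral then gives

$$
g(n,j)\sim\frac{\alpha C\,\Gamma(j-\alpha)}{\Gamma(1-\alpha)}\,n^{\alpha-j}.
$$

A Poisson variable $Y$ with mean $y$ satisfies $\mathbb P(|Y-y|>\varepsilon y)\le2e^{-\varepsilon^2y/3}$ for $0<\varepsilon<1$. By (4.1) and the Borel–Cantelli lemma, almost surely,

$$
K_n\sim\gamma Cn^\alpha,\qquad K_{n,j}\sim\gamma C\,\frac{\alpha\,\Gamma(j-\alpha)}{j!\,\Gamma(1-\alpha)}\,n^\alpha .
$$

Broderick, Jordan and Pitman (2012) obtained these laws in the Pitman–Yor case.

For the stable Poisson–Kingman partition with parameter $\tau>0$, the density of $\mu$ is

$$
\frac{\alpha}{\Gamma(1-\alpha)}\,(\tau p)^{-\alpha}\,\frac{f_\alpha(\tau(1-p))}{f_\alpha(\tau)},
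$$

where $f_\alpha$ is the positive $\alpha$-stable density (Pitman, 2003, Section 5.4). The hypothesis thus holds with $C=\tau^{-\alpha}$.

The function $f_\alpha$ is continuous, positive and unimodal on $(0,\infty)$, and is asymptotic to a multiple of $t^{-1-\alpha}$ at infinity (Zolotarev, 1986). So the last ratio is bounded uniformly in $\tau>0$ and $p\le1/2$. By dominated convergence, the hypothesis also holds for mixtures over $\tau$, with $C=\mathbb E\tau^{-\alpha}$, whenever this mean is finite.

## 5. Posterior inference

The sampler in Section 6 of HR uses (1.5) to update an entry of the feature matrix, so it needs the same correction. Suppose $s\ge1$ of the other $n-1$ customers have a given dish. By Theorem 2 and exchangeability, the prior conditional probability that the remaining customer has it is

$$
r(n-1,s)=\frac{g(n,s+1)}{g(n,s)+g(n,s+1)} .
$$

The mean number of dishes taken by that customer alone is $\gamma g(n,1)$. Both quantities depend only on the values $Q^{n-s}(s,1)$, $1\le s\le n$, which HR already compute for the likelihood. The corrected sampler therefore needs no new primitives. We have not examined whether the correction affects their numerical results.

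## 6. Conclusion

The Gibbs-type buffet and the Bernoulli processes agree because both assign to each pattern $A$ an independent Poisson process, whose intensity is $B_0$ times the probability that $A$ is a block. This proves the representation for all Gibbs weights, with old-dish probability (1.4). The printed probability (1.5) is valid precisely for the Pitman–Yor family and its endpoints.
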